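# On block preconditioners with real eigenvalues and the existence of computable semi-inner products for conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several indefinite or nonsymmetric block preconditioners can be used with the conjugate gradient method because the preconditioned matrix is self-adjoint in a nonstandard inner product. Such inner products have been found case by case. We prove a general existence theorem. Let the preconditioned matrix $T$ be a fixed formula in the blocks, possibly with nested inverses. Suppose its eigenvalues are real on a class of data that is open and connected in each dimension, and closed under direct sums and orthogonal changes of basis. Then, along a chain of invariant subspaces of fixed length, $T$ is self-adjoint with respect to positive semidefinite forms that are again fixed formulas. They require only the solves that occur in $T$ and their transposes, and together they degenerate only at finitely many fixed eigenvalues. Under an irreducibility condition on the characteristic polynomial, one form suffices. If the eigenvalues are positive, a fixed number of conjugate gradient runs solves the system, in exact arithmetic, at the rate given by the eigenvalues. We do not bound the length of the formulas.

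**Key words.** saddle-point systems, block preconditioning, conjugate gradient method, nonstandard inner products, linear pencils

**AMS subject classifications.** 65F08, 65F10, 15A22

## 1. Introduction

Let the saddle-point matrix

$$\mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad A=A^T\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n},\tag{1.1}$$

be preconditioned by a block matrix $\mathcal P$, and write $T=\mathcal P^{-1}\mathcal K$. If $\mathcal P$ is indefinite or nonsymmetric, there is no evident reason for the conjugate gradient (CG) method to apply. It does apply if there is a matrix $H$ such that $H$ and $HT$ are symmetric positive definite and products with $H$ can be computed.

The last requirement is the difficult one [1]. For a single matrix, the existence of optimal short recurrences is settled by the Faber–Manteuffel theorem [7]. If $T=U\Lambda U^{-1}$ with $\Lambda$ diagonal and positive, one can take $H=(UU^T)^{-1}$, but this requires the eigenvectors.

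Usable inner products have been found one family at a time, by Bramble and Pasciak [4], Benzi and Simoncini [2], Liesen and Parlett [17], and Schöberl and Zulehner [19]. Ways of combining and parametrizing them are given in [21] and, recently, in [10]. Estrin and Greif [6] showed that CG applies to two indefinite preconditioners when $A$ has nullity $m$, provided that an algebraic condition holds and certain solves are exact; see also [11, 16]. They noted that in other situations CG may call for a special inner product, and that finding one may not be feasible.

These examples have something in common. A block preconditioner is a recipe that makes sense for blocks of any dimensions, and its eigenvalues are real for all data that satisfy certain inequalities. We show that this alone produces the inner product. In the basic case we obtain a scalar polynomial $q\neq0$ and formulas $G$ and $H$ in the same blocks such that

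$$H=H^T\succeq0,\qquad HT=T^TH,\qquad GH=q(T).\tag{1.2}$$

Neither $q$ nor the formulas depend on the data or the dimensions. By the third relation, $H$ is positive definite unless a root of $q$ is an eigenvalue of $T$. In general, (1.2) holds level by level along a chain of invariant subspaces. We know of no earlier result that deduces a computable inner product from the reality of the eigenvalues.

The proof rests on Krein's principle that eigenvalues of opposite type can leave the real axis when they meet [9, 15]. That theory assumes an indefinite inner product and allows arbitrary self-adjoint perturbations. Here no inner product is given, and only the blocks may be perturbed. We make up for this by coupling two problems in a direct sum.

We also borrow linearization from Cohn [5], the notion of stability from King [14], and the study of kernel vectors of pencils in all dimensions from Helton, Klep, and Volčič [13]. The closest results in that literature obtain Hermitian pencils from convexity [12] or from stability on a matricial half-plane [22].

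Section 2 states the results and gives examples. Sections 3 and 4 develop the theory for linear pencils. In section 5 we construct $G$ and $H$, and in section 6 we analyze CG. Section 7 contains concluding remarks.

## 2. Main results and examples

### 2.1. Formulas and classes of data

Vectors come in finitely many *types* $a$, such as velocities and pressures. Each type has a dual type $a^*$, with $a^{**}=a$. One may take $a^*=a$ throughout. Keeping them distinct makes formulas independent of the choice of basis.

A *size* is a vector $\mathbf n=(n_a)$ of positive integers with $n_{a^*}=n_a$. The blocks are indexed by a finite set $\mathcal J$ with an involution $j\mapsto j^*$. Block $j$ maps type $\sigma(j)$ to type $\tau(j)$, and $\sigma(j^*)=\tau(j)^*$. *Data* of size $\mathbf n$ are real matrices

$$X=(X_j)_{j\in\mathcal J},\qquad X_j\in\mathbb R^{n_{\tau(j)}\times n_{\sigma(j)}},\qquad X_{j^*}=X_j^T .$$

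Thus $j=j^*$ describes a symmetric block.

A *formula* is built from the blocks and identity matrices by real linear combinations, products, transposition, assembly and extraction of blocks, and inversion, always with matching types. It is *defined* at $X$ if all the matrices it inverts are square and nonsingular. Given a formula $T$, another formula *needs no new solves* if it is built, without further inversion, from the blocks, identities, and the inverses that occur in $T$. Applying it takes a fixed number of block products and of solves, or transposed solves, of the kinds used by $T$.

**Definition 2.1.** A nonempty set $\mathcal D$ of data is *admissible* if

1. its elements of any one size form an open connected set, possibly empty;
2. it is closed under direct sums, and under orthogonal changes of basis $X_j\mapsto O_{\tau(j)}X_jO_{\sigma(j)}^T$ with $O_{a^*}=O_a$.

Strict linear matrix inequalities in the blocks, such as $0\prec\widehat A\prec A$, define admissible classes. One may add that $B$ has full row rank with $m<n$, and that $0\prec\widehat S\prec B\widehat A^{-1}B^T$.

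We call a size $\mathbf n^0$ that occurs in $\mathcal D$ a *reference size* if every $X\in\mathcal D$ is a direct summand of an element of $\mathcal D$ whose size is a multiple of $\mathbf n^0$. One always exists. Indeed, choose occurring sizes $\mathbf n^1,\dots,\mathbf n^r$ that generate the same additive group as all occurring sizes, and let $\mathbf n^0$ be their sum. If $\mathbf n=\sum c_i\mathbf n^i$, then $k\mathbf n^0-\mathbf n=\sum(k-c_i)\mathbf n^i$ occurs for large $k$.

### 2.2. Statements

Throughout, $\mathcal D$ is admissible, and $T$ is a formula that is defined on $\mathcal D$ and has the same input and output types.

**Theorem 2.2.** *The following are equivalent.*

(a) *The nonreal eigenvalues of the matrices $T(X)$, $X\in\mathcal D$, all lie in one finite set. (In particular, this holds if there are none.)*

(b) *There exist an integer $s\ge1$, a real polynomial $q\ne0$, and formulas $G_i,H_i$, $1\le i\le s$, that need no new solves, with the following property. For each $X\in\mathcal D$ there is a chain of $T$-invariant subspaces $\{0\}=\mathcal V_0\subseteq\dots\subseteq\mathcal V_s$, ending with the whole space, such that*

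$$H_i=H_i^T\succeq0,\tag{2.1}$$

$$w^TH_iTv=(Tw)^TH_iv\qquad(v,w\in\mathcal V_i),\tag{2.2}$$

$$\bigl(q(T)-G_iH_i\bigr)\mathcal V_i\subseteq\mathcal V_{i-1}.\tag{2.3}$$

For $s=1$ these relations reduce to (1.2). The next theorem gives a test for that case, and an explicit form of $H$ for symmetric preconditioners.

**Theorem 2.3.** *Assume* (a), *and let $\mathbf n^0$ be a reference size. Let $\pi$ be a monic real polynomial, possibly $1$, such that $\pi^k$ divides $\det(zI-T)$ for all data in $\mathcal D$ of size $k\mathbf n^0$ and all $k$. At size $\mathbf n^0$ put $\chi=\det(zI-T)/\pi$. Suppose that $\chi$ depends on the data and is irreducible over the field of real rational functions of their entries.*

(i) *Then* (b) *holds with $s=1$.*

(ii) *Suppose in addition that $T=\mathcal P^{-1}\mathcal K$, where $\mathcal P^{-1}$ and $\mathcal K$ are any symmetric formulas, and that the numerator of $\chi$, as a polynomial in the entries, is irreducible over the algebraic closure of $\mathbb R(z)$. Then* (1.2) *holds with*

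$$H=\mathcal Kf(T),\qquad G=\mathcal P^{-1},\qquad q(z)=zf(z)$$

*for a fixed real polynomial $f\neq0$.*

### 2.3. Examples

**The Bramble–Pasciak preconditioner.** Let $\mathcal P=\left(\begin{smallmatrix}\widehat A&0\\B&-\widehat S\end{smallmatrix}\right)$, with $0\prec\widehat A\prec A$ and $\widehat S\succ0$. The size $n=m=1$ is a reference size, and there

$$\chi=z^2-(\alpha+\beta)z+\beta,\qquad \alpha=A/\widehat A,\quad\beta=B^2/(\widehat A\widehat S).$$

This is irreducible, so real eigenvalues imply that a single form exists. The form found in [4] is $\operatorname{diag}(A-\widehat A,\widehat S)$.

**The HSS preconditioner.** Its eigenvalues are real when its parameter $\alpha>0$ is small [20]. The preconditioned matrix can be written as $T=I-JN^{-1}DN$, where

$$J=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\quad N=\begin{pmatrix}-\alpha I&B^T\\B&\alpha I\end{pmatrix},\quad D=\begin{pmatrix}(A+\alpha I)^{-1}(A-\alpha I)&0\\0&I\end{pmatrix}.$$

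Since $N^2$ is block diagonal, $G=JN^{-2}$ is symmetric. On the class $A\succ\alpha I$, (1.2) therefore holds with $H=NDN$ and $q=1-z$.

**A maximally rank deficient leading block.** Let $A\succeq0$ have nullity $m$, let the $m$ columns of $C$ span $\ker A$, and let $L=BC$ be symmetric positive definite. The preconditioners of [6] are

$$\mathcal P_1^{-1}=\begin{pmatrix}\Omega(I-B^TL^{-1}C^T)&CL^{-1}\\L^{-1}C^T&0\end{pmatrix},\qquad \mathcal P_2^{-1}=\begin{pmatrix}\Omega&CL^{-1}\\L^{-1}C^T&0\end{pmatrix}.$$

The use of CG in [6] requires $\Omega=(A+R)^{-1}$ with $RC=B^T$. We allow any $\Omega\succ0$, such as a symmetric multigrid cycle.

The constraint $AC=0$ is not open, but it disappears in the basis $[C\ Z]$, where $Z$ spans $\ker B$. There the data are the free positive definite matrices $Z^TAZ$, $L$, and $\Omega$. If dual types are kept distinct, formulas in these data can be applied in the original basis by means of the projector $I-CL^{-1}B$, without $Z$.

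Put $T_i=\mathcal P_i^{-1}\mathcal K$. Both matrices have second block row $(0\ \ I)$ and leading block $T_{11}=\Omega A+CL^{-1}B$, and $T_1$ is block diagonal. Since $AT_{11}=A\Omega A$ and $T_{11}C=C$, their eigenvalues are positive, and (1.2) holds with

$$\begin{aligned}T_1:&\quad H=\operatorname{diag}(A,0),&&G=\operatorname{diag}((I-T_{11})\Omega,0),&&q=z(1-z),\\ T_2:&\quad H=\mathcal K(I-T_2)^2,&&G=\mathcal P_2^{-1},&&q=z(1-z)^2.\end{aligned}\tag{2.4}$$

In the second line, $H=(I-T_2)^T\operatorname{diag}(A,0)(I-T_2)\succeq0$. In the setting of [6], $T_2$ has nontrivial Jordan blocks at $1$. Hence semidefiniteness in Theorem 2.2 cannot be improved to definiteness.

**Triangular coupling.** Let $T=\left(\begin{smallmatrix}X_1&Y\\0&X_2\end{smallmatrix}\right)$, with $X_1$ and $X_2$ symmetric. The eigenvalues are real, and every real number is a defective eigenvalue for some data. Under (1.2), only roots of $q$ can be defective. Hence $s>1$ is sometimes necessary.

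## 3. Linear pencils

Fix a reference size $\mathbf n^0$. Unless stated otherwise, all sizes in sections 3–5 are multiples of $\mathbf n^0$.

### 3.1. Complex data

A *tuple* is a family of complex matrices $X_j$ of the appropriate shapes, with no relation between $X_j$ and $X_{j^*}$. The tuples of size $\mathbf n$ form a complex vector space $\mathbb T_{\mathbf n}$. The *Hermitian* tuples, with $X_{j^*}=X_j^*$, are a real form of it.

Replacing each block of a Hermitian tuple by $\left(\begin{smallmatrix}\operatorname{Re}X_j&-\operatorname{Im}X_j\\\operatorname{Im}X_j&\operatorname{Re}X_j\end{smallmatrix}\right)$ gives real data that are unitarily equivalent to $X\oplus\overline X$. Let $\mathcal D^c$ be the set of Hermitian tuples for which these data lie in $\mathcal D$. It is open among Hermitian tuples, is closed under direct sums, and contains the real data under consideration. Identities, definiteness, and nonsingularity pass to direct summands. They therefore pass from $\mathcal D$ to $\mathcal D^c$, with transposes read as conjugate transposes.

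### 3.2. Irreducible pencils

For each type introduce an additional index $e_a\notin\mathcal J$, with $\sigma(e_a)=\tau(e_a)=a$, $e_a^*=e_{a^*}$, and $X_{e_a}=I$. A *pencil* $M$ over a field consists of finite-dimensional coordinate spaces $V_a,W_a$ and matrices $M_j:V_{\sigma(j)}\to W_{\tau(j)}$, one for each index, including the $e_a$.

Its value is $M(X)=\sum_jM_j\otimes X_j$. We write a vector in the domain as $v=(v_a)$, where $v_a$ is a $\dim V_a\times n_a$ matrix, so that

$$(M(X)v)_a=\sum_{\tau(j)=a}M_jv_{\sigma(j)}X_j^T.\tag{3.1}$$

The linear part is $M[Y]=\sum_{j\in\mathcal J}M_j\otimes Y_j$. Here the $Y_j$ may map between two different sizes.

A pencil is *regular* if $M(X)$ is square at size $\mathbf n^0$ and its determinant is not identically zero. A *subpencil* is a family of subspaces $V_a',W_a'$ with $M_jV'_{\sigma(j)}\subseteq W'_{\tau(j)}$ for all $j$. Its *defect* is

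$$\delta=\sum_an_a^0(\dim W_a'-\dim V_a'),$$

and it is *tight* if $\delta=0$. A nonzero regular pencil is *irreducible* if its only tight subpencils are zero and itself. This is stability in the sense of [14]. A *morphism* $M\to N$ is a pair $(P,P')$ of type-preserving linear maps with $P'M_j=N_jP$ for all $j$. The following facts are standard.

**Lemma 3.1.** *In a regular pencil all defects are nonnegative. Tight subpencils and the quotients by them are regular, and sums and intersections of tight subpencils are tight. A nonzero morphism between irreducible pencils is invertible. Over a Galois extension of its field, an irreducible pencil is a direct sum of Galois conjugates of one irreducible pencil.*

*Proof.* An invertible $M(X)$ is injective on each subpencil, so $\delta\ge0$. If $\delta=0$, it is block triangular with square diagonal blocks. The defects of the sum and the intersection of two tight subpencils add up to zero, and so do those of the kernel and the image of a morphism. All of these are therefore tight.

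For the last claim, take a minimal nonzero tight subpencil over the extension. The sum of its conjugates is tight and is defined over the original field, so it is the whole pencil. Each conjugate either lies in the sum of the preceding ones or meets it trivially. ∎

Over $\mathbb C$, $\mathbb R(z)$, or $\mathbb C(z)$, define the adjoint pencil by $(M^*)_j=(M_{j^*})^*$, where conjugation fixes $z$. Taking annihilators shows that $M^*$ is irreducible if $M$ is. We call $M$ *Hermitian* if $M^*=M$. Its values at Hermitian tuples and real $z$ are then Hermitian matrices.

A *symmetrizer* of $M$ is a family of matrices $Q_a:W_a\to V_{a^*}$ such that $QM$ is Hermitian. Then $(Q^*,Q)$ is a morphism $M\to M^*$, so a nonzero symmetrizer of an irreducible pencil is invertible.

If $M$ depends on $z$, we write $M(z)$ for the specialized pencil, $M(z,X)$ for its value, and $\dot M$ for the derivative in $z$.

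### 3.3. Kernel vectors

A tuple $X$ is a *full point* of a complex pencil $N$ if

- $\ker N(X)$ is spanned by a single vector $v\ne0$;
- every $v_a$ has full row rank;
- for each $a$, the columns of the matrices $N_jv_{\sigma(j)}$ with $j\in\mathcal J$ and $\tau(j)=a$ span $W_a$.

By (3.1), at a full point

$$Y\mapsto N[Y]v\quad\text{is surjective, for every target size.}\tag{3.2}$$

The next lemma is a variant of results in [13].

**Lemma 3.2.** *Let $N$ be irreducible over $\mathbb C$, put $\gamma=\sum_a(\dim V_a)^2$, and let $\mathbf n=k\mathbf n^0$ with $k\ge\gamma+2$. Outside an algebraic subset of $\mathbb T_{\mathbf n}$ of codimension at least two, every tuple at which $N$ is singular is a full point.*

*Proof.* For $v\ne0$, let $V_a'$ be the column space of $v_a$, and put $W_a'=\sum N_jV'_{\sigma(j)}$, summed over $j\in\mathcal J$ with $\tau(j)=a$. If $N(X)v=0$ for some $X$, then (3.1) gives $N_{e_a}V_a'\subseteq W_a'$. Thus $(V',W')$ is a nonzero subpencil. The solutions $X$ form an affine space of codimension $\sum n_a\dim W_a'$.

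Fix the dimensions of the $V_a'$ and $W_a'$. The corresponding vectors $v$ form a set of dimension at most $\gamma+\sum n_a\dim V_a'$. The pairs $(X,v)$ therefore form a set of dimension at most $\dim\mathbb T_{\mathbf n}+\gamma-k\delta$. For a proper subpencil $\delta\ge1$, so these $X$ lie in a set of codimension at least two.

For all other $X$, every nonzero kernel vector has $(V',W')=(V,W)$. Such pairs form a set of dimension at most $\dim\mathbb T_{\mathbf n}$, because $N(X)$ is square. Those $X$ with a kernel of dimension two or more thus also have codimension at least two. Take the Zariski closure of the excluded sets. ∎

The following lemma makes the set of exceptional eigenvalues independent of the size.

**Lemma 3.3.** *Let $M$ be a pencil over $\mathbb C(z)$. For all real $\lambda$ outside a finite set, the following holds. If $X\in\mathcal D^c$ and $0\ne v\in\ker M(\lambda,X)$, then for all real $\lambda'$ near $\lambda$ there are $X'\in\mathcal D^c$ and $v'\in\ker M(\lambda',X')$, with $(X',v')\to(X,v)$ as $\lambda'\to\lambda$.*

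*Suppose also that $M$ is Hermitian and that $\Theta$ is a family of matrices over $\mathbb C(z)$ acting on the $V_a$. Then the finite set can be chosen so that the property*

$$\Theta(\lambda)v\in\mathbb Cv,\qquad v^*\dot M(\lambda,X)v=0,\tag{3.3}$$

*when it holds, is inherited by $(\lambda',X',v')$.*

*Proof.* Let $E_a^0=E^0_{a^*}\subseteq\mathbb C^{n_a}$ be spanned by the transposed rows of $v_a$ and $v_{a^*}$. Let $E_a=E_{a^*}$ be spanned by $E_a^0$ and the spaces $X_jE^0_{\sigma(j)}$ with $\tau(j)\in\{a,a^*\}$. These dimensions are bounded in terms of $M$ alone. Extend orthonormal bases of the $E_a^0$ to the $E_a$, and let $\widehat X$ be the compression of $X$ to the $E_a$.

Consider all triples $(\lambda,\widehat X,v)$ in which $\lambda$ is real, $\widehat X$ is Hermitian of these dimensions, $v\neq0$ has its rows in the $E_a^0$, and $M(\lambda,\widehat X)v=0$. They form a semialgebraic set, as do those that also satisfy (3.3). Only finitely many such sets arise.

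By Hardt's theorem [3, Theorem 9.3.2], a continuous semialgebraic function is a locally trivial fibration outside finitely many values. Apply this to the coordinate $\lambda$ on each set. Outside the resulting finite set, our triple extends continuously to triples $(\lambda',\widehat X',v')$ in the same set.

Let $X'$ be $X$ plus the extension of $\widehat X'-\widehat X$ by zero. It acts on the $E_a^0$ as $\widehat X'$ does, so it satisfies the required equations. It lies in $\mathcal D^c$ for $\lambda'$ near $\lambda$. ∎

## 4. Symmetrizing a pencil with real eigenvalues

### 4.1. A single eigenvalue

In this subsection $N(z)$ is a complex pencil that is holomorphic in a disk centered on the real axis. We assume that $N(z,X)$ is invertible for all nonreal $z$ in the disk and all $X\in\mathcal D^c$.

**Lemma 4.1.** *For all but countably many real $\lambda$ in the disk, if $N(\lambda)$ is irreducible and is singular somewhere on $\mathcal D^c$, then it has a full point in $\mathcal D^c$.*

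*Proof.* Let $N(\lambda,X)$ be singular. By taking direct sums, make the size large enough for Lemma 3.2. Choose an interval with rational endpoints in which $\lambda$ is an interior point and the only zero of $\det N(\cdot,X)$. From a countable base of balls, choose $\mathbb B\subseteq\mathcal D^c$ containing $X$ on which neither endpoint is a zero.

By the argument principle, the smallest zero in the interval is a continuous function $\omega$ on $\mathbb B$. Exclude the countably many numbers that arise as $\inf\omega$ or $\sup\omega$ in this way.

The Hermitian points of the set excluded in Lemma 3.2 form a real algebraic set of codimension at least two. Their complement in $\mathbb B$ is connected and dense, so $\omega$ takes the value $\lambda$ there. ∎

**Lemma 4.2.** *Let $\lambda$ be real, and let $N(\lambda)$ be irreducible with a full point $X\in\mathcal D^c$. Then $N(\lambda)$ has a symmetrizer $Q$ such that*

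$$w^*Q\dot N(\lambda,X')w>0\qquad\text{for all }X'\in\mathcal D^c,\quad0\ne w\in\ker N(\lambda,X').$$

*Proof.* We first construct $Q$. Let $v$ and $u$ span the kernels of $N(\lambda,X)$ and its adjoint, and put $\ell(Y)=u^*N(\lambda)[Y]v$. By (3.2), $\ell(Y)\ne0$ for some Hermitian $Y$.

For any such $Y$, the zero set of $\det N(z,X+tY)$ near $(\lambda,0)$ is a holomorphic graph $t=h(z)$, with

$$\dot h(\lambda)=-u^*\dot N(\lambda,X)v/\ell(Y).$$

By assumption, $h$ takes real values only on the real axis. The local form of a holomorphic map then shows that $\dot h(\lambda)$ is real and nonzero. Scale $u$ so that $u^*\dot Nv=1$. It follows that $\ell$ is real on all Hermitian tuples.

Put $S_j=u_{\tau(j)}^*N_j(\lambda)v_{\sigma(j)}$. Since $\ell(Y)=\sum_{j\in\mathcal J}\operatorname{tr}(S_jY_j^T)$, we obtain $S_{j^*}=S_j^*$ for $j\in\mathcal J$. The two kernel equations give

$$S_{e_a}=-\sum_{j\in\mathcal J,\ \tau(j)=a}S_jX_j^T=-\sum_{j\in\mathcal J,\ \sigma(j)=a}X_j^TS_j,$$

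so $S_{e_a}^*=S_{e_{a^*}}$ as well. Thus, for every index,

$$u_{\tau(j)}^*N_jv_{\sigma(j)}=v_{\tau(j)^*}^*N_{j^*}^*u_{\sigma(j)^*}.\tag{4.1}$$

The columns of the $N_jv_{\sigma(j)}$ with $\tau(j)=a$ span $W_a$. Hence (4.1) implies $u_a^*=v_{a^*}^*Q_a$ for some matrices $Q_a$. Substitute this into (4.1) and cancel the factors $v_a$, which have full row rank. The result says that $QN(\lambda)$ is Hermitian. Since $u\ne0$, $Q$ is nonzero, and therefore invertible.

We now prove positivity. Replace $N$ by $QN$, and put $\zeta=z-\lambda$. Then

$$N(z,X)^{-1}=vv^*/\zeta+O(1).$$

Let $N(\lambda,X')$ be singular, and let $R\zeta^{-p}$, with $p\ge1$ and $R\ne0$, be the leading term of $N(z,X')^{-1}$. For arbitrary matrices $Y_j$ of the appropriate shapes, couple the two tuples:

$$X_j(t)=\begin{pmatrix}X_j&tY_j^\dagger\\tY_j&X_j'\end{pmatrix},\qquad Y_j^\dagger=Y_{j^*}^*.\tag{4.2}$$

This lies in $\mathcal D^c$ for small real $t$. On a small circle about $\lambda$, the Schur complement formula gives

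$$\log\frac{\det N(z,X(t))}{\det N(z,X(0))}=-t^2\phi(z)+O(t^4),$$

where

$$\phi(z)=\operatorname{tr}\bigl(N(z,X')^{-1}N(z)[Y]\,N(z,X)^{-1}N(z)[Y^\dagger]\bigr).$$

Let $\lambda+\rho_l(t)$ be the zeros of the numerator inside the circle. They are real. If $\phi_{-r}$ is the coefficient of $\zeta^{-r}$ in $\phi$, then the argument principle and an integration by parts give

$$\sum_l\rho_l(t)^r=r\phi_{-r}t^2+O(t^4),\qquad r\ge1.$$

The case $r=2$ shows that $\phi_{-2}\ge0$ and $\rho_l=O(t)$. Consequently $\phi_{-r}=0$ for $r\ge3$.

On the other hand, $\phi_{-p-1}=y^*Ry$ with $y=N(\lambda)[Y]v$, and by (3.2) $y$ is an arbitrary complex vector. Therefore $p=1$ and $R\succeq0$.

Finally, let $0\ne w\in\ker N(\lambda,X')$. Letting $z\to\lambda$ in $w=N(z,X')^{-1}N(z,X')w$ gives $w=R\dot Nw$. Hence $w^*\dot Nw=(\dot Nw)^*R(\dot Nw)$, which is positive because $R\dot Nw\ne0$. ∎

### 4.2. Rational dependence on the eigenvalue

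For a pencil $M$ with rational coefficients, let $\Lambda(M)$ be the set of numbers $z$, other than poles, such that $M(z,X)$ is singular for some $X\in\mathcal D$.

We need two classical theorems. Tsen's theorem says that every finite-dimensional division algebra over $\mathbb C(z)$ is commutative [8, section 6.2]. The Bröcker–Scheiderer theorem says, in dimension one, that on a real algebraic curve a finite system of strict polynomial inequalities is equivalent to a single one [3, Theorem 6.5.1].

On an irreducible plane curve, the sets $\{g>0\}$ are therefore closed under intersection and complement, up to finitely many points. Thus, for every semialgebraic subset of the curve, some polynomial is positive on the subset and negative on its complement, with finitely many exceptions.

**Proposition 4.3.** *Let $M$ be irreducible over $\mathbb R(z)$. Suppose $\Lambda(M)$ is infinite and has only finitely many nonreal elements. Then $M$ has an invertible symmetrizer $Q$ over $\mathbb R(z)$ such that, for all real $\lambda$ outside a finite set,*

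$$v^*Q(\lambda)\dot M(\lambda,X)v>0\qquad\text{for all }X\in\mathcal D^c,\quad0\ne v\in\ker M(\lambda,X).\tag{4.3}$$

*Proof.* It suffices to establish (4.3) for $X\in\mathcal D$. It also suffices to find $Q$ over $\mathbb C(z)$, since $Q+\overline Q$ is then a real symmetrizer that satisfies (4.3) and is therefore nonzero.

By Lemma 3.1, over $\mathbb C(z)$ the pencil is irreducible or is a sum of two conjugate irreducible pencils. Conjugate pencils are singular at the same real arguments. We may thus assume that $M$ is an irreducible pencil over $\mathbb C(z)$. By Lemma 3.3, $\Lambda(M)$ contains an interval.

*Step 1: a Hermitian form of $M$.* The endomorphisms of $M$ form a division algebra $\mathbb E$, which is a field by Tsen's theorem. Let $\theta$ generate it over $\mathbb C(z)$.

Over the algebraic closure, $M$ is a direct sum of irreducible pencils, and its endomorphism algebra is still generated by $\theta$. The summands are therefore pairwise nonisomorphic, and they are the eigenspaces of $\theta$. These are first-order statements about the coefficients over an algebraically closed field. By elimination of quantifiers they remain true for $M(\lambda)$ and $\theta(\lambda)$ when $\lambda$ is outside a finite set. Near each such $\lambda$ the splitting is holomorphic.

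Apply Lemmas 4.1 and 4.2 to the summands, on countably many disks. For all but countably many real $\lambda$, each summand that is singular somewhere on $\mathcal D^c$ has a symmetrizer as in Lemma 4.2. Extend it by zero to a symmetrizer $\widetilde Q\ne0$ of $M(\lambda)$. For nonzero kernel vectors $w$ in that summand,

$$w^*\widetilde Q\dot M(\lambda,X)w>0,\tag{4.4}$$

because the terms containing derivatives of the changes of basis vanish on kernel vectors.

The equations for a symmetrizer are linear over $\mathbb R(z)$, and they have nonzero solutions at infinitely many $\lambda$. Hence they have a nonzero rational solution. Multiplying by it, we may assume that $M$ is Hermitian.

*Step 2: signs.* The map $(P,P')\mapsto(P'^*,P^*)$ is an involution of $\mathbb E$ that fixes $\mathbb R(z)$ and sends $i$ to $-i$. Choose $\theta$ to generate its fixed field over $\mathbb R(z)$. Then $\theta=(\Theta,\Theta^*)$ with

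$$\Theta^*M=M\Theta,\tag{4.5}$$

and the minimal polynomial $m(z,\mu)$ of $\theta$ has real coefficients.

In (4.4), $(\widetilde Q^*,\widetilde Q)$ is now an endomorphism of $M(\lambda)$, so it is scalar on each summand. Thus $w^*\dot Mw\ne0$. It follows that a nonzero kernel vector can satisfy (3.3) for only countably many $\lambda$. By Lemma 3.3, there are then only finitely many such $\lambda$. Exclude them, along with all poles and the finite set of Step 1.

For the remaining real $\lambda$, $\Theta(\lambda)$ is diagonalizable and preserves $\ker M(\lambda,X)$. Differentiating (4.5) shows that it is self-adjoint there for the form $w^*\dot M v$. This form does not vanish on any eigenvector. Hence the eigenvalues $\mu$ that occur are real, the eigenspaces are orthogonal, and the form is definite on each eigenspace.

The sign depends only on $(\lambda,\mu)$. Indeed, opposite signs for $X$ and $X'$ would produce a vector satisfying (3.3) for $X\oplus X'$.

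*Step 3: finitely many changes of sign.* Away from the excluded values, the real curve $m=0$ consists of finitely many analytic graphs over open intervals. Fix one, over an interval $I$. Let $\Lambda_+$ be the set of $\lambda\in I$ whose point on this graph occurs, with positive sign, for some $X\in\mathcal D$. Fix $X^0\in\mathcal D$ of size $\mathbf n^0$.

Let $\alpha<\beta$ lie in $I\setminus\Lambda_+$. Consider the data in $\mathcal D$ of size $k\mathbf n^0$ for which a positive point occurs on the graph over $[\alpha,\beta]$.

This set is relatively closed, because a limit of unit kernel vectors is a kernel vector and the form cannot vanish on it. It is also open. By Hurwitz's theorem, applied to the determinant of the holomorphic summand, nearby data have a nearby zero, which must be real. Its sign is positive for sufficiently close data, since otherwise a limit of unit kernel vectors would contradict Step 2.

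By connectedness, the set is empty or contains the direct sum of $k$ copies of $X^0$. So if $(\alpha,\beta)$ meets $\Lambda_+$, it contains one of the finitely many zeros of $\det M(\cdot,X^0)$. Therefore $\Lambda_+$ has finitely many components.

*Step 4: correcting the signs.* By Step 3, the positive points form a semialgebraic subset of the curve. Choose a real polynomial $g(z,\mu)$ that is positive on this subset and negative on its complement, with finitely many exceptions. Put $Q=g(z,\Theta^*)$, which is a symmetrizer by (4.5).

Decomposing a nonzero kernel vector into eigenvectors of $\Theta(\lambda)$ gives

$$v^*Q\dot Mv=\sum_\mu g(\lambda,\mu)\,v_\mu^*\dot Mv_\mu>0$$

for all real $\lambda$ outside a finite set. In particular $Q\ne0$, so $Q$ is invertible. ∎

## 5. Formulas for the inner product

We assume (a) of Theorem 2.2 in this section, except in the proof of the converse. Contour integrals include the factor $1/(2\pi i)$ and are taken over large circles.

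### 5.1. Linearization and triangular form

There are a real pencil $\mathcal L$ and constant type-preserving matrices $\mathsf b,\mathsf c$ such that

$$T=\mathsf c\,\mathcal L^{-1}\mathsf b,$$

where $\mathcal L$ is invertible on $\mathcal D$ and $\mathcal L^{-1}$ needs no new solves. This follows by the usual induction [5]. Sums and assembly use direct sums of pencils, and transposition uses the adjoint. A single block, a product, and an inverse use, respectively,

$$\begin{pmatrix}I&-X_j\\0&I\end{pmatrix},\qquad\begin{pmatrix}\mathcal L_1&-\mathsf b_1\mathsf c_2\\0&\mathcal L_2\end{pmatrix},\qquad\begin{pmatrix}\mathcal L_1&\mathsf b_1\\\mathsf c_1&0\end{pmatrix}.$$

The inverse of the last matrix involves only $\mathcal L_1^{-1}$ and the inverse being introduced.

Define

$$M(z)=\begin{pmatrix}\mathcal L&\mathsf b\\\mathsf c&zI\end{pmatrix},\qquad\Phi=\begin{pmatrix}-\mathcal L^{-1}\mathsf b\\I\end{pmatrix},\qquad\Psi=\begin{pmatrix}-\mathsf c\mathcal L^{-1}&I\end{pmatrix}.$$

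Then $M$ is regular over $\mathbb R(z)$, and

$$M^{-1}=\operatorname{diag}(\mathcal L^{-1},0)+\Phi(zI-T)^{-1}\Psi,\tag{5.1}$$

$$\Psi M=(0\ \ zI-T),\qquad M\Phi=\begin{pmatrix}0\\zI-T\end{pmatrix}.\tag{5.2}$$

A maximal chain of tight subpencils gives a factorization

$$M=U_L(z)\widehat M\,U_R(z).$$

Here $U_L,U_R$ are invertible over $\mathbb R(z)$ and independent of the data, and $\widehat M$ is block upper triangular with irreducible diagonal blocks $M^{(1)},\dots,M^{(r)}$. By (a), each $\Lambda(M^{(i)})$ has finitely many nonreal elements.

Call $i$ *active* if $\Lambda(M^{(i)})$ is infinite. Multiply each active block row by the symmetrizer of Proposition 4.3, adjusting $U_L$. Then multiply $U_L$ and $U_R$ by a common denominator, and divide $\widehat M$ by its square. Now $U_L$ and $U_R$ are polynomials, and the active blocks are Hermitian and satisfy (4.3) with $Q=I$.

Let $\Sigma\subset\mathbb C$ be a finite set that contains the exceptions in (4.3), the sets $\Lambda(M^{(i)})$ for inactive $i$, all nonreal eigenvalues of $T$, and the points at which $U_L$ or $U_R$ is singular. Let $d$ be the order of $T$ at size $\mathbf n^0$, and put

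$$q_0(z)=\prod_{c\in\Sigma}\bigl((z-c)(z-\bar c)\bigr)^d.$$

**Lemma 5.1.** *For a dense set of $X\in\mathcal D^c$ of each size $k\mathbf n^0$, $q_0(T)$ vanishes on the generalized eigenspaces of $T$ that belong to $\Sigma$.*

*Proof.* Partition a generic tuple into $k\times k$ matrices of independent indeterminates. By Amitsur's theorem [18, section 3.2], these lie in a division algebra $\mathbb D$ over $\mathbb C$ whose elements are $k\times k$ matrices of rational functions. Being nonsingular, $\mathcal L$ is invertible over $\mathbb D$. So $T$ is a $d\times d$ matrix over $\mathbb D$.

The column spaces over $\mathbb D$ of the powers of $T-cI$ stabilize by the $d$th power. Thus $(T-cI)^d=(T-cI)^{d+1}Y_c$ for a rational matrix $Y_c$. Wherever $Y_c$ is defined, the Jordan blocks at $c$ have order at most $d$. For the finitely many $c\in\Sigma$, this holds on a dense set of Hermitian tuples. ∎

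Write $U_L=\sum U_{L,k}z^k$ and $U_R=\sum U_{R,k}z^k$, and define

$$\widehat\Phi=\sum_kU_{R,k}\Phi T^k,\qquad\widehat\Psi=\sum_kT^k\Psi U_{L,k}.$$

Let $\Phi_i$ be the block rows of $\widehat\Phi$, and $\Psi_i$ the block columns of $\widehat\Psi$. Choose a real polynomial $p\ne0$ such that $pU_L^{-1}$, $pU_R^{-1}$, and $K=p\widehat M=\sum K_kz^k$ are polynomials. With $\alpha,\beta$ ranging from $0$ to $\deg K$, form the block column, block row, and block Hankel matrix

$$\mathcal O_i=[\Phi_iT^\alpha]_\alpha,\qquad\mathcal C_i=[T^\beta\Psi_i]_\beta,\qquad\mathcal B_{ij}=[(K_{\alpha+\beta+1})_{ij}]_{\alpha,\beta}.$$

None of these formulas needs new solves, and $\mathcal B_{ii}$ is symmetric for active $i$. Identity (ii) below is of the classical Bezoutian type.

**Lemma 5.2.** *For all $X\in\mathcal D$, of any size, and all real polynomials $f$, the following hold.*

(i) $\Phi_if(T)\Psi_j=0$ *for $i>j$.*

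(ii) $p(T)=\sum_{i\le j}\mathcal C_i\mathcal B_{ij}\mathcal O_j$.

(iii) *For active $i$, $\mathcal O_if(T)\mathcal C_i$ is symmetric, and $\mathcal O_iq_0(T)\mathcal C_i\succeq0$.*

(iv) *For inactive $i$, $\mathcal O_iq_0(T)\mathcal C_i=0$.*

*Proof.* The statements pass to direct summands, so it is enough to treat the sizes $k\mathbf n^0$. Since $\widehat M^{-1}=U_RM^{-1}U_L$, formula (5.1) gives

$$\widehat\Phi f(T)\widehat\Psi=\oint f(z)\widehat M(z,X)^{-1}dz.\tag{5.3}$$

This proves (i) and the symmetry in (iii).

For the rest of (iii) and for (iv), continuity allows us to take $X$ as in Lemma 5.1. Then $q_0\widehat M^{-1}$ has no poles in $\Sigma$. For inactive $i$, its $i$th diagonal block has no other poles, which proves (iv).

For active $i$, the remaining poles $\lambda$ are real. Let the columns of $Z$ be a basis of $\ker M^{(i)}(\lambda,X)$. By (4.3) and a Schur complement onto this kernel, the pole of $(M^{(i)})^{-1}$ is simple, with residue

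$$R_\lambda=Z\bigl(Z^*\dot M^{(i)}Z\bigr)^{-1}Z^*\succeq0.$$

Therefore $\mathcal O_iq_0(T)\mathcal C_i=\sum_\lambda q_0(\lambda)[\lambda^{\alpha+\beta}R_\lambda]_{\alpha,\beta}\succeq0$.

The right-hand side of (ii) equals

$$\oint\!\!\oint(zI-T)^{-1}\Psi U_L(z)\frac{K(z)-K(w)}{z-w}U_R(w)\Phi(wI-T)^{-1}dw\,dz.$$

Take the $z$ circle outside the $w$ circle. By (5.2), the two expressions

$$(zI-T)^{-1}\Psi U_LK=(0\ \ I)\,pU_R^{-1},\qquad KU_R\Phi(wI-T)^{-1}=pU_L^{-1}\begin{pmatrix}0\\I\end{pmatrix}$$

are polynomials in $z$ and $w$, respectively. The term with $K(w)$ therefore has zero integral in $w$. In the term with $K(z)$, integration in $z$ leaves $p(w)(wI-T)^{-1}$, whose integral is $p(T)$. ∎

### 5.2. Proof of Theorem 2.2

Fix $X\in\mathcal D$ of any size, and define the $T$-invariant subspaces

$$\mathcal W_i=\bigcap_{j>i,\ \alpha\ge0}\ker(\Phi_jT^\alpha),\qquad\mathcal R_i=\sum_{j\le i,\ \alpha\ge0}\operatorname{range}(T^\alpha\Psi_j).$$

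Then $\mathcal W_r$ is the whole space, $\mathcal R_0=\{0\}$, and $\mathcal R_i\subseteq\mathcal W_i$ by Lemma 5.2(i).

Put $E_i=\mathcal C_i\mathcal B_{ii}\mathcal O_i$. Its range lies in $\mathcal R_i$, and it vanishes on $\mathcal R_{i-1}$. By Lemma 5.2(ii),

$$E_i\ \text{ acts as }\ p(T)\ \text{ on }\ \mathcal W_i/\mathcal R_{i-1}.\tag{5.4}$$

Let $q_1=p^3q_0$. For inactive $i$ we have $E_iq_0(T)E_i=0$, and hence

$$q_1(T)\mathcal W_i\subseteq\mathcal R_{i-1}.\tag{5.5}$$

For active $i$, dropping the index on $\mathcal O$, $\mathcal B$, and $\mathcal C$, put

$$\widetilde H=(\mathcal B\mathcal O)^T\bigl(\mathcal Oq_0(T)\mathcal C\bigr)\mathcal B\mathcal O\succeq0,\qquad\widetilde G=\mathcal C\mathcal B\mathcal C^T.$$

If $v\in\mathcal W_i$, then $E_iTv-TE_iv\in\mathcal R_{i-1}$, and $\mathcal O$ vanishes on that subspace. So for $v,w\in\mathcal W_i$,

$$w^T\widetilde HTv=(\mathcal B\mathcal Ow)^T\bigl(\mathcal O\,Tq_0(T)\,\mathcal C\bigr)\mathcal B\mathcal Ov,$$

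which is symmetric in $v$ and $w$. Since $\mathcal O\mathcal C$ is symmetric, we also have $\widetilde G\widetilde H=E_i^2q_0(T)E_i$. By (5.4),

$$\bigl(q_1(T)-\widetilde G\widetilde H\bigr)\mathcal W_i\subseteq\mathcal R_{i-1}.\tag{5.6}$$

It remains to absorb the inactive indices. Let $\rho=q_1^r$. If no index is active, then $\rho(T)=0$ by (5.5), and we take $s=1$, $q=\rho$, and $G_1=H_1=0$.

Otherwise let $i_1<\dots<i_s$ be the active indices, and put $i_{s+1}=r+1$. For $1\le l\le s$, using the matrices $\widetilde G,\widetilde H$ of the index $i=i_l$, define

$$\mathcal V_l=\mathcal W_{i_{l+1}-1},\qquad H_l=\rho(T)^T\widetilde H\rho(T),\qquad G_l=\rho(T)\widetilde G,\qquad q=\rho^3q_1.$$

By (5.5), $\rho(T)\mathcal V_l\subseteq\mathcal W_i$. Hence (2.1) and (2.2) hold.

The columns of the symmetric matrix $\widetilde G$ lie in $\mathcal W_i$, where $T$ is self-adjoint for $\widetilde H$. Thus $G_lH_lv=\rho(T)\widetilde G\widetilde H\rho(T)^2v$ for $v\in\mathcal V_l$. By (5.6), this differs from $q(T)v$ by an element of $\rho(T)\mathcal R_{i-1}$. That subspace lies in $\mathcal V_{l-1}$ for $l>1$, and it is zero for $l=1$ by (5.5). This proves (2.3).

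Conversely, assume (b), and let $Tv=\lambda v$ with $v\ne0$ and $\lambda$ nonreal. Let $i$ be the least index for which the complexification of $\mathcal V_i$ contains $v$. By (2.2), $v^*H_iv=0$, so $H_iv=0$. Then (2.3) and the minimality of $i$ give $q(\lambda)=0$. ∎

### 5.3. Proof of Theorem 2.3

(i) We show that there is only one active index. Add the roots of $\pi$ to $\Sigma$. The product $\prod_i\det M^{(i)}$ equals $\det\mathcal L\cdot\det(zI-T)$ times a rational function of $z$ whose zeros and poles lie in $\Sigma$. At size $\mathbf n^0$, the irreducible polynomial $\chi$ must therefore divide the numerator of one factor, say $\det M^{(i)}$.

Choose $X^0\in\mathcal D$ of size $\mathbf n^0$ at which no root of $\chi$ lies in $\Sigma$. This is possible because $\chi$ has no constant root. Near the direct sum of $k$ copies of $X^0$, $\det M^{(i)}$ has at least $k\deg\chi$ zeros outside $\Sigma$. The whole product has no more than that. So for $j\ne i$, $\det M^{(j)}(\cdot,X)$ has no zeros outside $\Sigma$, for all $X$ in an open set.

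Up to scalar factors, only finitely many rational functions of bounded degree have all their zeros and poles in $\Sigma$. Being a scalar multiple of a given one is an algebraic condition on $X$. One of these conditions therefore holds for all data of size $k\mathbf n^0$. On $\mathcal D$ the scalar is nonzero, because the product does not vanish identically in $z$. Hence $j$ is inactive, and $s=1$.

(ii) Write $N=M^{(i)}$. Over the algebraic closure of $\mathbb R(z)$, $N$ is a direct sum of conjugate irreducible pencils. The numerator of $\chi$ divides the determinant of one of them, and hence of each. It occurs only once in the product above, so there is only one summand. Thus $N(\lambda)$ is irreducible for all but finitely many $\lambda$.

Let $H$ and $q$ be given by (i). Add to $\Sigma$ these finitely many $\lambda$, the roots of $zq(z)$, and the finite set of Lemma 3.3 for $M$.

An eigenvalue $\lambda\notin\Sigma$ is semisimple, and $H$ is definite on its eigenspace. The form $\mathcal K$ is nondegenerate there, because $\mathcal KT=T^*\mathcal K$ and $\ker\mathcal K\subseteq\ker T$. Let $\Pi$ be the spectral projector for $\lambda$. The residue of $N^{-1}$ is $R=\Phi_i\Pi\Psi_i$. Its rank is the order of the zero of $\det N$, which is the multiplicity of $\lambda$. So $\Phi_i$ maps the eigenspace bijectively onto the range of $R$.

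By Lemma 4.1, for all but countably many eigenvalues $\lambda$ there is a full point $X\in\mathcal D^c$ of $N(\lambda)$. Couple it to any $X'\in\mathcal D^c$ as in (4.2), and put $D=\Pi(\partial_tT)\Pi$ at $t=0$. Differentiating $HT=T^*H$ and $\mathcal KT=T^*\mathcal K$ shows that $D$ is self-adjoint on the eigenspace for both forms. It therefore commutes with the operator $J$ defined there by $w^*\mathcal Kv=w^*HJv$.

With respect to $X\oplus X'$ we have $J=\operatorname{diag}(c,J')$, where $c$ is a nonzero scalar. Hence $J'D_{21}=cD_{21}$. Comparing coefficients of $(z-\lambda)^{-2}$ in $\partial_tN^{-1}$, by means of (5.1), gives

$$\Phi_i(X')D_{21}\Psi_i(X)=-R(X')\,N(\lambda)[Y]\,R(X).$$

By (3.2), as $Y$ varies the ranges of $D_{21}$ span the eigenspace of $T(X')$. Thus $J'=cI$. So, for all but countably many $\lambda$, the form $\mathcal K$ has a single sign on all eigenvectors for $\lambda$, over all of $\mathcal D^c$.

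If both signs occurred at some $\lambda\notin\Sigma$, Lemma 3.3 would produce both signs at every nearby $\lambda'$, which is impossible. Hence $\mathcal K$ is definite on every eigenspace outside $\Sigma$, with a sign that depends only on $\lambda$.

The connectedness argument in Step 3 of Proposition 4.3, applied to $zI-T$ and the form $\mathcal K$, shows that each sign is taken on a finite union of intervals. Choose a real polynomial $g\neq0$ that has these signs outside a finite set. Add that set to $\Sigma$, form the corresponding $q_0$, and put $f=gq_0$. For $X$ as in Lemma 5.1,

$$\mathcal Kf(T)=\sum_{\lambda\notin\Sigma}f(\lambda)\,\Pi_\lambda^*\mathcal K\Pi_\lambda\succeq0.$$

Continuity and passage to direct summands extend this to all of $\mathcal D$. The other two relations in (1.2) are immediate. ∎

## 6. Using conjugate gradients

Assume (b) of Theorem 2.2, and fix data for which the eigenvalues of $T$ are positive. Let $\kappa$ be the ratio of the largest to the smallest. With $f$ ranging over real polynomials, put

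$$\eta_k=\min_{\deg f\le k,\ f(0)=1}\ \max_{\lambda\in\operatorname{spec}T}|f(\lambda)|\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.$$

Scale $q$ and the $G_i$ so that $q(z)=z^\nu(1-zh(z))$ for a polynomial $h$. Unmarked norms are Euclidean, and arithmetic is exact.

**Theorem 6.1.** (i) *Let $s=1$. Run $k$ steps of CG on $Tx=b$ in the semi-inner product $w^THv$, stopping early if the residual has zero seminorm. No breakdown occurs, and the corrected iterate $\widehat x=x_k+h(T)(b-Tx_k)$ satisfies*

$$\|x-\widehat x\|\le\sqrt\kappa\,\|T^{-\nu}G\|\,\|H\|\,\eta_k\,\|x-x_0\|.$$

(ii) *For general $s$, let $\Gamma=2+\|T\|+\|T^{-1}\|+\sum_i(\|G_i\|+\|H_i\|)$. There is a constant $c$, depending only on $s$ and $q$, such that at most $c$ CG runs of at most $k$ steps, and at most $c$ further products with $T$, $G_i$, and $H_i$, produce $\widehat x$ with*

$$\|x-\widehat x\|\le\Gamma^c\eta_k\|b\|.$$

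*At most $c$ vectors are stored.*

*Proof.* Write $\|v\|_i^2=v^TH_iv$. By (2.2), $T$ induces a self-adjoint operator on the inner product space $\mathcal V_i/(\mathcal V_i\cap\ker H_i)$. Its eigenvalues are among those of $T$. On this quotient the iteration is ordinary CG. It therefore does not break down, and its errors satisfy $\|e_k\|_i\le\sqrt\kappa\,\eta_k\|e_0\|_i$. Note also that $\|H_iv\|\le\|H_i\|^{1/2}\|v\|_i$.

Part (i) follows, since $x-\widehat x=T^{-\nu}q(T)e_k=T^{-\nu}GHe_k$.

For (ii) we construct, by induction on $i$, a solver for right-hand sides in $\mathcal V_i$ whose output lies in $\mathcal V_i$. The case $i=0$ is trivial. Given $b\in\mathcal V_i$, put $E=G_iH_i$, $S=T^{\nu+1}$, and $w=S^{-1}b$. Then

$$T^{-1}b=h(T)b+Ew+S^{-1}b',\qquad b'=(q(T)-E)b+(ES-SE)w.\tag{6.1}$$

Use $\nu+1$ consecutive CG runs in the form $H_i$, each started from zero. They produce $\widetilde w\in\mathcal V_i$ with $\|w-\widetilde w\|_i\le\Gamma^{O(1)}\eta_k\|b\|$. Replacing $w$ by $\widetilde w$ changes $Ew$ and $b'$ by at most $\Gamma^{O(1)}\eta_k\|b\|$ in the Euclidean norm.

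The modified $b'$ still lies exactly in $\mathcal V_{i-1}$. This follows from (2.3), because $ES-SE$ is the commutator of $E-q(T)$ with $S$. Apply the solver for $\mathcal V_{i-1}$ to it $\nu+1$ times, and substitute the result into (6.1). Since $\eta_k\le1$, the errors add up to a bound of the stated form. ∎

**Remark 6.2.** For $s=1$, the same quotient argument gives

$$\|q(T)f(T)\|\le\|G\|\,\|H\|\max_{\operatorname{spec}T}|f|$$

for every polynomial $f$. Hence GMRES reduces the residual by at least the factor $\|T^{-\nu}G\|\|H\|\eta_k$ in $k+\deg q-\nu$ steps. This bound involves no eigenvector condition number and does not require $T$ to be diagonalizable.

**Remark 6.3.** By (2.4), both preconditioners of [6] can be used with CG, in the stated semi-inner products, for every $\Omega\succ0$ and every right-hand side. The correction consists of one Richardson step for $\mathcal P_1$ and two for $\mathcal P_2$. The condition $RC=B^T$ and exact solves with $A+R$ are not needed. The solves with $L$ are still assumed exact.

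## 7. Discussion and concluding remarks

For a block preconditioner on an admissible class, a proof that the eigenvalues are real is also a proof that computable semi-inner products exist. This holds for any number of blocks and any nesting of Schur complements. The examples show that the two qualifications, finitely many exceptional eigenvalues and triangular coupling, cannot be removed.

The hypothesis concerns an open class in arbitrarily large dimensions. The theorem says nothing about eigenvalues that are real because of a particular sparsity pattern or because certain blocks commute. Equality constraints are covered only when they can be eliminated, as $AC=0$ was in section 2.3.

We have not bounded the length of $G_i$ and $H_i$ in terms of the length of $T$. The construction gives much longer formulas than the examples require, and finding the shortest ones is the main practical question left open. The constants in Theorem 6.1 are independent of a mesh only when the norms in them are. Finally, CG does not control components in $\ker H_i$ before the correction removes them, so the behavior in floating-point arithmetic needs a separate study. We report no numerical experiments.
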